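# Why Intermediate Horizons are Unsafe and What Can Rollout Guarantee in Bayesian Optimization? A Study via Horizon Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Rollout that simulates to the end of the budget is never worse than its greedy base policy. In Bayesian optimization (BO) it is run with shorter horizons, often chosen stagewise, and its failures are usually attributed to model mis-specification. We determine what remains of the guarantee when the model is exactly right. With $N$ evaluations and the knowledge gradient (KG) as base policy, there are $N!$ horizon schedules. Policy improvement orders them partially. We prove that every assignment of Gaps in $[0,1]$ respecting this order is attained, to any accuracy, by a Gaussian process on a finite design set. The kernel can be Matérn, or RBF in two dimensions. Hence a schedule is guaranteed a positive fraction of the Gap of KG if and only if every stage looks either one step ahead or all the way to the end. Extra budget does not help: undiscounted rollout with horizon $H$ always matches $H$ steps of KG, but is guaranteed no fraction of what KG gains in $H+1$ steps.

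## 1 Introduction

Non-myopic BO scores a sampling point by its effect on later decisions. Rollout estimates this effect by simulating a greedy policy for several steps. Yue and Kontar (2020) proved that rollout of KG improves on KG when the simulation covers the whole remaining budget. They then proposed choosing a shorter horizon at each stage, by weighing the profit of lookahead against the error of the surrogate.

How much of the first result carries over to the second? One might hope that, without model error, a short horizon retains part of the improvement, or at least loses only a bounded factor.

We answer this question by describing all possible joint performances of the stagewise horizon choices. Without discounting, they fill a polytope whose only nontrivial inequalities come from one step of policy improvement. In particular, there is a single instance on which KG has Gap near 1, while one use of an intermediate horizon, at any stage, brings the Gap near 0. Performance as a function of a fixed horizon is arbitrary, except that the full horizon cannot lose to KG. The examples exist for every positive discount factor and cover horizons chosen from the data.

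These are worst-case results. They use finite design sets, chosen initial data and widely separated scales, and they make no claim about typical benchmarks.

Sec. 2 fixes the setting and Sec. 3 records the guarantees that hold. Sec. 4 proves that no other comparison between schedules holds. Sec. 5 studies bounded horizons with a long budget, and Sec. 6 reviews earlier work. The appendix realizes our examples with standard kernels.

## 2 Background

### 2.1 Bayesian Optimization

An *instance* consists of a finite design set $\mathcal X\subset\mathbb R^d$, a zero-mean Gaussian process (GP) $f$, a constant noise variance $\sigma^2>0$, and initial observations at points of $\mathcal X$, with repeats allowed. All probabilities are conditional on the initial data. The policy knows the true law and computes exactly.

We consider two *classes* of instances, both with unit signal variance and length-scale:

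- the isotropic Matérn kernel with any fixed smoothness $\nu>1$, in arbitrary dimension;
- the RBF kernel $\exp(-\|x-x'\|^2/2)$ in dimension $d=2$.

### 2.2 Dynamic Programming

There are $N$ further evaluations. The $k$th returns $f(x_k)+\sigma\xi_k$, where the $\xi_k$ are independent standard normals. For a sequence $s$ of points, let $\mathcal F_s$ be the information obtained by sampling it and $\mu_s$ the resulting posterior mean. The KG reward (Frazier et al., 2009) is

$$r(s,x)=\mathbb E\big[\max\mu_{sx}-\max\mu_s\mid\mathcal F_s\big]\ge0 .$$

All these random variables live on one probability space.

Let $\Delta=\mathbb E\max f-\max\mu_\emptyset$, assumed positive, and fix a discount factor $\alpha\in(0,1]$. A policy that collects rewards $r_1,\dots,r_N$ has *Gap* and *discounted value*

$$G=\frac1\Delta\,\mathbb E\sum_{k=1}^N r_k,\qquad R=\frac1\Delta\,\mathbb E\sum_{k=1}^N\alpha^{k-1}r_k .$$

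Thus $G\in[0,1]$ is the expected improvement of the final recommendation divided by that of an oracle. It is the usual Gap metric, with numerator and denominator taken in expectation. Note that $\alpha^{N-1}G\le R\le G$.

### 2.3 Rollout

KG samples a maximizer of $r(s,\cdot)$. Let $q_h(s,x)$ be the discounted sum of the $h$ rewards obtained by sampling $x$ after $s$ and then following KG for $h-1$ steps. Rollout with horizon $h$ maximizes

$$Q_h(s,x)=\mathbb E[q_h(s,x)\mid\mathcal F_s].$$

Horizon 1 is KG. Ties are broken by any fixed rule.

**Definition 1.** A *schedule* is a vector $\mathbf h=(h_1,\dots,h_N)$ of integers with $1\le h_k\le N-k+1$. Its policy uses horizon $h_k$ at stage $k$. The horizon $N-k+1$ is *full*, and horizons strictly between 1 and $N-k+1$ are *intermediate*. A *horizon rule* chooses each $h_k$ from the instance and the history, possibly at random.

The stagewise guideline of Yue and Kontar is a horizon rule, whichever profit and error functions it is given. *Fixed horizon* $H$ means $h_k=\min\{H,N-k+1\}$.

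## 3 Guarantees for Horizon Schedules

**Definition 2.** The *improvement order* $\preceq$ on schedules is generated by the relations

$$(h_1,\dots,h_{k-1},\,j,\,1,\dots,1)\ \preceq\ (h_1,\dots,h_{k-1},\,N-k+1,\,1,\dots,1).\tag{1}$$

It is a partial order, because each nontrivial relation (1) increases one entry.

The next theorem is the classical policy improvement argument (Bertsekas et al., 1997). We include it because the rest of the paper shows that it is sharp.

**Theorem 1.** *On every instance:*

*(a) $\mathbf h\preceq\mathbf h'$ implies $R(\mathbf h)\le R(\mathbf h')$.*

*(b) If $h_{k+1}\ge h_k-1$ for all $k$, then $R(\mathbf h)$ is at least the discounted value of KG stopped after $h_1$ steps.*

*Proof.* (a) The two policies in (1) agree before stage $k$ and follow KG after it. Sampling $x$ at stage $k$ therefore yields remaining expected discounted reward $\alpha^{k-1}Q_{N-k+1}(s,x)$. The second policy maximizes this quantity.

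(b) Let $V_k$ be the maximum of $Q_{h_k}$ at stage $k$, and put $V_{N+1}=0$ and $Q_0=0$. If $x'$ is the KG choice after $sx$, then
$$Q_h(s,x)=r(s,x)+\alpha\,\mathbb E[Q_{h-1}(sx,x')\mid\mathcal F_s].$$
Rewards are nonnegative, so $Q_h$ is nondecreasing in $h$. Hence $\mathbb EV_k\le\mathbb Er_k+\alpha\mathbb EV_{k+1}$. Iterating gives $\Delta R\ge V_1$, and $V_1$ is at least the discounted reward of $h_1$ steps of KG. ∎

Switching entries from 1 to full, from left to right, shows that KG lies below the schedule that is always full. This is the improvement theorem of Yue and Kontar for KG.

## 4 Limits on Deciding the Rolling Horizon

We now prove a converse to Theorem 1(a). Small rewards will steer different schedules to different sets of points. A set reveals a large reward only when all $N$ of its points have been sampled, and we can prescribe that reward.

There are two obstacles. The rewards must come from a GP with a given kernel. Also, every point is available at every stage, so rollout may sample early a point intended for later. Sec. 4.1 treats the first obstacle and Sec. 4.2 the second.

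### 4.1 Linear Models inside a GP

A *linear model* consists of a standard Gaussian vector $\vartheta$, finitely many vectors $(v_e)_{e\in E}$, a *null* action with vector 0, and a convex function $\Psi$ of at most quadratic growth. Action $e$ reveals $\langle v_e,\vartheta\rangle$. Let $P_s$ be the orthogonal projection onto the span of the vectors used in $s$. The reward is

$$\rho(s,e)=\mathbb E[\Psi(P_{se}\vartheta)\mid P_s\vartheta]-\Psi(P_s\vartheta)=\int\Psi\big(P_s\vartheta+(P_{se}-P_s)z\big)\,\mathcal N(dz)-\Psi(P_s\vartheta),\tag{2}$$

where $\mathcal N$ is the standard Gaussian measure.

**Lemma 1.** *For every linear model and every $\delta>0$, each class contains an instance as follows. Its design set has one point for each $e\in E$, and further points that we identify with the null action. With rewards and $\Delta$ measured in a suitable unit, and under a suitable coupling,*

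$$\mathbb E\max_{|s|<N,\;x}|r(s,x)-\rho(s,x)|\le\delta,\qquad \big|\Delta-\big(\mathbb E\Psi(\vartheta)-\Psi(0)\big)\big|\le\delta .$$

The proof is in the appendix. The choice of unit affects neither the policies nor $G$ and $R$. The next lemma controls the effect of such errors on a decision.

**Lemma 2.** *Let $D\ge0$ be an integrable random variable and let $c,K>0$ be constants. Consider a stage, with horizon $h$, and an event determined by the history. Suppose that on this event the history determines a set $A$, a point $x^*$ and a number $\Gamma>0$ such that, for all $x\notin A$,*

$$q_h(s,x^*)-q_h(s,x)\ \ge\ \begin{cases}\Gamma&\text{if }D\le c,\\ -K\Gamma(1+D)&\text{always.}\end{cases}$$

*Then the probability that the event occurs and rollout samples outside $A$ is at most $K'\,\mathbb ED$, where $K'=K+(1+K)/c$.*

*Proof.* The two bounds imply that the difference is always at least $\Gamma(1-K'D)$. Take conditional expectations. A choice outside $A$ forces $\mathbb E[D\mid\text{history}]\ge1/K'$, and Markov's inequality applies. ∎

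We also use summation by parts. For any function $W$ of the sampled set,

$$\sum_{i=1}^h\alpha^{i-1}\big(W(S_i)-W(S_{i-1})\big)=\sum_{i=1}^h\omega_iW(S_i)-W(S_0),\tag{3}$$

where $\omega_i=\alpha^{i-1}(1-\alpha)$ for $i<h$ and $\omega_h=\alpha^{h-1}$. These weights are nonnegative and sum to 1.

### 4.2 Separating the Horizons

Fix $N\ge3$. A *label* is a prefix of a schedule, of length at most $N-1$, written as a word. Since $h_N=1$, we identify labels of length $N-1$ with schedules. Write $S+x$ for $S\cup\{x\}$, and $1^i$ for a word of $i$ ones.

We build a directed graph whose *nodes* are finite sets carrying labels. The *level* of a node is the length of its label. Start from $\emptyset$ with the empty label. For each node $S$ with label $u$ and level $m\le N-2$, and each $h\in\{1,\dots,N-m\}$, do the following.

- **Block step**, if $h=2$ and $m\le N-3$. Take a block $B$ of two new elements, or three if $m=N-3$. Each $S+b$ with $b\in B$ is a child of $S$ with label $u2$. The set $S\cup B$ is a child of every $S+b$ and has label $u21$.
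- **Ordinary step**, otherwise. Add to $S$ one new element, or two if $m=N-2$, to obtain a child with label $uh$. Skip this if $h=1$ and a block step has already given $S$ a child with label $u1$.

Blocks are needed because two-step lookahead may be indifferent to the order of its two points.

Nodes of level $m\le N-2$ have $m$ elements, and nodes of level $N-1$ have $N$ elements. Let $\mathcal C$ consist of the nodes of level $N-1$ and one further set $C_0$ of $N$ new elements. Finally, add new elements $d_1,\dots,d_{N-1}$, called *decoys*. Let $E$ be the set of all elements.

**Lemma 3.**

*(a) A node that contains another node is its descendant.*

*(b) $\mathcal C$ can be ordered so that each member has at least two elements lying in no earlier member. In particular, a set of size $N-1$ lies in at most one member.*

*(c) There are vectors $(a_e)_{e\in E}$ such that the linearly dependent subsets of $E$ of size at most $N$ are exactly the members of $\mathcal C$.*

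*Proof.* (a) Let $S\subset S'$ be nodes and take a path from $\emptyset$ to $S'$. An element from an ordinary step is added on only one arc. So if $S$ came from such a step, the path visits $S$.

Elements of a block $B$ created at $T$ are added only on the arcs $T\to T+b\to T\cup B$. If $S'$ contains exactly one element $b$ of $B$, the path visits $T+b$. If it contains more, the path visits $T\cup B$, which is a child of every $T+b$. This covers the nodes made by block steps.

(b) List first the members made by block steps. None of them meets the block of another. Each remaining member has two elements belonging to no other member.

(c) Process $\mathcal C$ in this order. We maintain that, among the elements with assigned vectors, the dependent sets of size at most $N$ are exactly the processed members.

Given $C$, reserve one unassigned element $z_C\in C$. Give its other unassigned elements, of which there is at least one, new coordinate vectors. The set $T=C\setminus\{z_C\}$ is independent.

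No other set $T'$ of at most $N-1$ assigned elements has a span containing $T$. Otherwise the two spans would coincide, and $T+e$ would be dependent for $e\in T'\setminus T$. It would then be a processed member containing a newly assigned element, which is impossible.

Choose $a_{z_C}$ in the span of $T$ and outside the spans of all these $T'$. The only new dependent set of size at most $N$ is $C$. At the end, give all remaining elements new coordinate vectors. ∎

Call a set *labelled* if it is a node of level at most $N-2$, or an $(N-1)$-subset of a node of level $N-1$, whose label it inherits. Call a set of size $m\le N-1$ a *trap* if its only decoy is $d_m$ and removing $d_m$ leaves an unlabelled set. Define a score on sets of size at most $N-1$:

| Set $S$ | $\varphi(S)$ |
|---|---|
| labelled, with label ending in $j1^{j-1}$ for some $j\ge2$ | $3+1/j$ |
| labelled, with any other label ending in 1 | $3$ |
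| trap | $3.4$ |
| containing at least two decoys | $2$ |
| any other set | $1$ |

Fix a node $S$ with label $u$ and level $m\le N-2$, and an element $x\notin S$. A *run* from $x$ is a sequence $S_1=S+x,S_2,\dots,S_{N-1-m}$ in which each step adds one new element so as to maximize $\varphi$. Say that $x$ is *correct for $j$* if $S+x$ has label $uj$.

Such an $x$ exists for each $j\le N-m$. By Lemma 3(a), $S+x$ is labelled only if $x$ is correct for some $j$.

**Lemma 4.** *The following hold for all runs.*

*(a) If $x$ is correct for $j$, then $S_i$ has label $uj1^{i-1}$.*

*(b) If $x$ is correct for no $j$, then $S_{N-1-m}$ lies in no member of $\mathcal C$.*

*(c) Let $m+h\le N-1$. If $x^*$ is correct for $h$ and $x$ is not, their runs satisfy $\varphi(S_h^*)-\varphi(S_h)\ge1/(10N^2)$.*

*Proof.* (a) Adding one element to a node gives neither a trap nor two decoys. So the additions that append 1 to its label score at least 3, and all others score 1. This also proves (c) for $h=1$.

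(b) Here $S_1$ is unlabelled. If $m=N-2$, it lies in no node of level $N-1$. It does not lie in $C_0$ either, because $S\neq\emptyset$.

Now let $m\le N-3$. We claim that $S_2$ is a trap or has two decoys.

If $x$ is a decoy, then $S_2$ is unlabelled. It scores at least 2, since a second decoy is available, and the claim follows.

If $x$ is not a decoy, then $S_1+d_{m+2}$ is a trap. Only a label ending in $21$ scores more than a trap. By Lemma 3(a), such an $S_2$ would lie in the node $S\cup B$ made by the block step at $S$. Then $x\in B$ would be correct for 2, a contradiction.

The claim gives (b), because no member of $\mathcal C$ contains a decoy. It also gives

$$\varphi(S_2)\le3.4,\qquad \varphi(S_i)\le2\quad(i\ge3),\tag{4}$$

since a set of size greater than $m+2$ that contains $d_{m+2}$ is neither labelled nor a trap.

(c) Let $h\ge2$. By (a), $\varphi(S_h^*)=3+1/h$. If $x$ is correct for some $j\ge2$ with $j\ne h$, then $\varphi(S_h)=3$. If $x$ is correct for 1, the label of $S_h$ ends in at least $h$ ones, so $\varphi(S_h)\le3+1/(h+1)$. Otherwise use (4). ∎

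### 4.3 The Attainable Performances

**Theorem 2 (The Horizon Profile Theorem).** *Let $N\ge3$, $\alpha\in(0,1]$ and $\varepsilon>0$. Let $g$ be any $\preceq$-preserving function from schedules to $[0,1]$. Each class contains an instance on which every horizon rule, with realized schedule $\mathbf h$, satisfies*

$$|G-\mathbb E g(\mathbf h)|\le\varepsilon,\qquad |R-\alpha^{N-1}\mathbb E g(\mathbf h)|\le\varepsilon .$$

*On the same instance, a fixed design of $N$ points has Gap at least $1-\varepsilon$.*

*Proof.* Mixing $g$ with a small amount of $N^{-2}\sum_kh_k$, we may assume that $g$ is positive and strictly order-preserving. Regard $g$ as a function on $\mathcal C$ through the labels, with $g(C_0)=1$. Set $g=0$ on all other subsets of $E$. Let $\gamma$ be the smallest gap between distinct values of this function.

*Step 1: steering rewards.* Put $M=80N^2\alpha^{-N}$ and $F(S)=M^{|S|}\varphi(S)$ for $|S|\le N-1$. Then $F$ strictly increases with $|S|$. It is constant on the $(N-1)$-subsets of each $C\in\mathcal C$, and we give $C$ the same value. Set $F=0$ on all other $N$-sets.

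Let $L_S$ be the span of $\{a_e:e\in S\}$. By Lemma 3(b,c), distinct sets of size at most $N-1$ have the same span only if both are $(N-1)$-subsets of one member of $\mathcal C$. An $N$-set outside $\mathcal C$ spans a space of dimension $N$. Hence $F(S)$ depends only on $L_S$.

Standard Gaussian measures on distinct subspaces are mutually singular. So there is a bounded Borel function $\psi_0$ that, for every $S$, equals $F(S)$ almost everywhere on $L_S$. We can approximate $\psi_0$ arbitrarily well by a smooth compactly supported function $\psi$, in $L^1$ of the sum of these finitely many measures.

*Step 2: the linear model.* Let $\vartheta=(\theta,Z,Z')$, where $\theta$ lies in the space of the $a_e$ and $Z,Z'$ are scalars. Put

$$\Psi(\theta,Z,Z')=Z^2+\kappa\|\theta\|^2+\tau\psi(\theta).$$

Given $\kappa>0$ and $\psi$, choose $\tau>0$ so small that $\Psi$ is convex and $\tau\max\{1,\max F,\sup|\psi|\}\le\kappa$.

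For $C\in\mathcal C$ let $n_C=\big(0,\sqrt{g(C)},\sqrt{1-g(C)}\big)$. Define the vectors $v_e$ in the order used in Lemma 3(c). If $a_e$ was a new coordinate vector, put $v_e=(a_e,0,0)$. If $a_{z_C}=\sum_{e\in C\setminus\{z_C\}}c_ea_e$, put

$$v_{z_C}=\sum_{e\in C\setminus\{z_C\}}c_ev_e+\beta n_C .$$

Let $\beta\downarrow0$. For $|S|\le N$, the span of $\{v_e:e\in S\}$ tends to $L_S$ if $S\notin\mathcal C$, and to $L_S\oplus\mathbb Rn_S$ if $S\in\mathcal C$. The rewards converge in $L^1$, by (2) and dominated convergence. In the limit, the term $Z^2$ pays exactly $g(C)$ when $C$ is completed, and nothing otherwise. The term $\kappa\|\theta\|^2$ pays $\kappa$ for each new dimension of $L_S$.

Fix $\delta,\kappa>0$. Choose $\psi$, then $\tau$, then $\beta$, and then apply Lemma 1. We obtain an instance and a random variable $D\ge 0$ with $\mathbb ED\le\delta$ such that, for every step,

$$\Big|\,r(s,x)-g(S')-\kappa(\dim L_{S'}-\dim L_S)-\tau\big(F(S')-F(S)\big)\Big|\le\tau D.\tag{5}$$

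Here $S$ and $S'$ are the sets of elements of $E$ in $s$ and $sx$. Moreover $\Delta=1+O(\kappa+\delta)$. The implied constants, and the constants $c$ and $K$ below, depend only on $N$, $\alpha$ and $g$.

*Step 3: horizons that are not full.* Let $c>0$ be smaller than $1/(2N)$ and than half the smallest gap between distinct values of $F$. By (5), on $\{D\le c\}$ every KG step before stage $N$ adds a new element that maximizes $F$.

Suppose that the first $m\le N-2$ samples form a node $S$, and that $m+h\le N-1$. Let $A$ be the set of elements correct for $h$. Take $x^*\in A$ and $x\notin A$.

On $\{D\le c\}$, the simulated sets satisfy
$$F(S_h^*)-F(S_h)\ge M^{m+h}/(10N^2).$$
For a new element $x$ this is Lemma 4(c). For a null or repeated action it holds because $|S_h|<m+h$. The dimension term in (5) is as large as possible at every step of the run from $x^*$. So (3) gives

$$q_h(s,x^*)-q_h(s,x)\ \ge\ \tau\Big(\frac{\alpha^NM^{m+h}}{10N^2}-4M^{m+h-1}-2Nc\Big)\ \ge\ \tau .$$

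Now allow any value of $D$. Every reward before stage $N$ is at most $\kappa+\tau(\max F+D)$. Every new element has reward at least $\kappa-\tau(\max F+D)$, and hence so does every KG choice. The difference above is therefore always at least $-2N\tau(\max F+D)$. Lemma 2 applies with $\Gamma=\tau$.

*Step 4: the full horizon.* Assume $\kappa\le\alpha^N\gamma/(12N)$. By (5), each reward is within $\kappa(2+D)$ of $g(S')$. So on $\{D\le c\}$, KG completes a member of $\mathcal C$ at stage $N$ whenever it can. Also, for a full horizon $h$, the sum $q_h$ is within $3N\kappa$ of $\alpha^{h-1}g(\text{final set})$.

Suppose that the first $m\le N-2$ samples form a node with label $u$, and that $h=N-m$. On $\{D\le c\}$ the possible first actions behave as follows.

- An element correct for $j$ leads to the schedule $(u,j,1,\dots,1)$, by Lemma 4(a).
- Any other new element leads to a final set with $g=0$, by Lemma 4(b).
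- A null or repeated action leaves fewer than $N$ elements, so again $g=0$.

By (1) and strict monotonicity, the choice $j=h$ has a value of $g$ exceeding all the others by at least $\gamma$. For any value of $D$ we have $0\le q_h\le N(3+D)$. Lemma 2 thus applies with $\Gamma=\alpha^N\gamma/2$ and $A$ the set of elements correct for $h$.

It applies in the same way at stage $N$, when the samples form a labelled set. There $A$ consists of the one element that completes a member of $\mathcal C$.

*Step 5: conclusion.* Sum the bounds of Lemma 2 over the stages. With probability $1-O(\delta)$, the samples after each stage $m\le N-1$ have label $h_1\cdots h_m$, and the final set is a node with label $\mathbf h$. This holds for every horizon rule. Only the last reward contains the term $g$, so

$$G=\mathbb Eg(\mathbf h)+O(\kappa+\delta),\qquad R=\alpha^{N-1}\mathbb Eg(\mathbf h)+O(\kappa+\delta).$$

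The design $C_0$ has Gap $1-O(\kappa+\delta)$. Take $\kappa$ and $\delta$ small. ∎

For $\alpha=1$, Theorems 1(a) and 2 give a complete description. In either class, the closure of the set of attainable vectors $(G(\mathbf h))_{\mathbf h}$ is

$$\big\{g\in[0,1]^{N!}:\ g(\mathbf h)\le g(\mathbf h')\text{ whenever }\mathbf h\preceq\mathbf h'\big\},$$

the order polytope of $\preceq$ (Stanley, 1986). We draw three consequences.

**Corollary 1.** *Let $N\ge3$ and $\varepsilon>0$. The following hold in either class.*

*(a) A schedule with no intermediate horizon always attains at least $\alpha^{N-1}$ times the Gap of KG. On the other hand, there is an instance where KG has Gap at least $1-\varepsilon$, and every horizon rule that almost surely uses an intermediate horizon at some stage has Gap at most $\varepsilon$.*

*(b) Let $g_1,\dots,g_N\in[0,1]$ satisfy $g_1\le g_N$. There is an instance on which, for every $H$, fixed horizon $H$ has Gap within $\varepsilon$ of $g_H$.*

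*(c) Let $\alpha=1$, and draw a schedule at random without seeing the instance. The largest fraction of the best schedule's Gap that can be guaranteed in this way is exactly $2/N!$.*

*Proof.* (a) Schedules with no intermediate horizon lie above $(1,\dots,1)$. The first claim follows from Theorem 1(a) and $\alpha^{N-1}G\le R\le G$. Relation (1) never creates an intermediate horizon, so the indicator of these schedules is order-preserving. Apply Theorem 2 to it.

(b) The maximal schedules are those with $h_{N-1}=2$. They include all fixed horizons $H\ge2$. For $2\le H<N$ the first horizon is intermediate, so these do not lie above KG. The only relation among fixed horizons is thus between 1 and $N$. Apply Theorem 2 with $g(\mathbf h)$ equal to the largest $g_H$ among fixed horizons $\preceq\mathbf h$, or 0 if there are none.

(c) There are $N!/2$ maximal schedules, and one of them is best by Theorem 1(a). The uniform distribution on them guarantees $2/N!$. Conversely, any distribution gives some maximal schedule probability at most $2/N!$. Apply Theorem 2 to its indicator and let $\varepsilon\to0$. ∎

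For example, all even fixed horizons can be nearly perfect while all odd ones are nearly worthless. Part (c) also quantifies the case for fitting the horizons to the problem: exactly one of the $N!$ schedules may succeed.

## 5 Case Study: Bounded Horizons and a Long Budget

In Theorem 2 the large reward arrives at the last stage. One might suspect that a few additional evaluations would repair the damage. The following explicit example shows that they need not.

### 5.1 Setting

Fix $2\le H<N$ and $\varepsilon\in(0,1)$. Put
$$M=2H+4/\alpha,\qquad w=\frac{\varepsilon}{2NM}.$$
Consider a rooted tree with two branches and weights on its non-root vertices:

- a *path* of $H+1$ vertices, with weights $2w,\dots,2w,\,2/\varepsilon$ in order from the root;
- a *star*, whose hub is adjacent to the root and has weight $w$, with $N$ leaves of weight $Mw$ each.

Attach independent centered normal variables to the vertices. The root carries $Z$, with variance 1. Every other variable has variance equal to the inverse of its vertex's weight. The actions are the edges, and an edge reveals the difference of the variables at its ends. Let $\Psi=Z^2$.

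A set $S$ of edges reveals the difference between $Z$ and each variable that $S$ connects to the root. Its other observations are independent of these and of $Z$. Let $I(S)$ be the total weight connected to the root. The posterior precision of $Z$ is then $1+I(S)$. So the rewards (2) are deterministic, and equal the increments of

$$W(S)=\frac{I(S)}{1+I(S)}.$$

### 5.2 Results

**Theorem 3.** *Let $2\le H<N$, $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$. Each class contains an instance on which:*

*(a) KG has Gap at least $1-\varepsilon$ after $H+1$ evaluations;*

*(b) every horizon rule with $h_1\ge2$ and all $h_k\le H$ has Gap at most $\varepsilon$ after $N$ evaluations.*

*Proof.* We first work in the linear model, where $\mathbb E\Psi(\vartheta)-\Psi(0)=1$. KG strictly prefers each successive path edge to every other action. After $H+1$ steps it has $W\ge1-\varepsilon/2$.

Now suppose that the first $m$ samples are distinct edges of the star branch. Let $x^*$ be the edge from the root to the hub if it is unsampled, and a new leaf edge otherwise. After $x^*$, KG strictly prefers new leaf edges. So after $i$ simulated steps,
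$$I_i^*=\big(1+(m+i-1)M\big)w.$$

Let $x$ be any action other than a new star edge, followed by any continuation. After $i\le H$ steps there are at most $m+i-1$ star edges, and the path is incomplete. Hence
$$I_i^*-I_i\ge(M-2H)w=4w/\alpha\qquad\text{whenever }m+i\ge2 .$$
In the remaining case, $m=0$ and $i=1$, we have $I_1^*-I_1\ge-w$.

All these weights are at most $NMw\le1$, and on $[0,1]$ the slope of $I/(1+I)$ lies in $[1/4,1]$. By (3), the discounted advantage of $x^*$ over $x$ is at least $w/\alpha$ when $m\ge1$. When $m=0$ we have $h\ge2$, so $\omega_1=1-\alpha$ and the advantage is at least
$$\alpha\cdot\frac w\alpha-(1-\alpha)w=\alpha w>0 .$$
Thus rollout samples only star edges and ends with $W\le NMw=\varepsilon/2$.

Apply Lemma 1 with $D=\max|r-\rho|$. The preferences used above are strict, finite in number and independent of $\delta$. Also $0\le q_h\le N(1+D)$. Lemma 2 therefore shows that, with probability $1-O(\delta)$, KG follows the path and each rule in (b) stays in the star. Take $\delta$ small. ∎

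For $\alpha=1$, this matches Theorem 1(b) exactly. Whatever the budget, fixed horizon $H$ secures the gain of $H$ greedy steps, and no positive fraction of the gain of $H+1$. In the Matérn class the example has dimension $N+H+4$.

## 6 Literature Review

### 6.1 Nonmyopia

Rollout improvement goes back to Bertsekas et al. (1997). Lam et al. (2016) brought rollout to BO, and Yue and Kontar (2020) introduced the stagewise choice of horizon studied here. Their improvement theorem concerns untruncated simulation and is consistent with our results.

Lee et al. (2020) show empirically that model error can reverse the ranking of horizons. Cheon et al. (2024) suggest a similar explanation for the decline of long lookahead. Corollary 1(b) shows that such reversals can also occur with no model error. Vu et al. (2026) obtain a safe two-step correction by applying it only where the base policy stops, so that the base value is known.

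Other negative results compare short-sighted policies with longer-sighted or optimal ones. Examples are Garnett et al. (2012) and Jiang et al. (2017) for active search, Astudillo et al. (2021) for BO with unequal costs, and Wang et al. (2026) for deterministic planning with rewards placed just beyond the horizon. Theorem 3 also delays a reward, but its benchmark is the greedy policy being simulated.

### 6.2 Lookahead Pathology

It is known that deeper search can be worse (Nau, 1983; Bulitko et al., 2003). The closest example we know in information acquisition is due to Sengupta (2026). In a discrete model with four queries, replanning at depth two has accuracy 1, while depth three has accuracy $28/29$. That paper also uses parity to hide information from small sets of queries, and a nuisance query to distract a base policy. Our dependent sets and decoys play similar roles. Theorem 2 goes beyond individual reversals by determining all attainable profiles, and does so within GP models with standard kernels.

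Several tools are borrowed. The generic placement in Lemma 3(c) is the principal extension of matroid theory (Oxley, 2011). The appendix uses the flat limit of Driscoll and Fornberg (2002) and Barthelmé et al. (2023), and the interpolation lattices of Chung and Yao (1977).

## Conclusion

Even under a correct model, the only horizons that protect rollout against its own base policy are one step and the whole remaining budget. Any stronger guarantee for short lookahead must use assumptions beyond the kernel and the accuracy of the surrogate. Our constructions leave three cases open: a design space that is a full box, a fixed Matérn kernel in fixed dimension, and expected improvement as the reward.

## Appendix: Proof of Lemma 1

### A.1 The Flat Limit

Let $\mathcal Z\subset\mathbb R^d$ be a set on which interpolation by polynomials of degree at most $p$ is uniquely solvable, with Lagrange basis $(l_z)$. Let $X\supset\mathcal Z$ be finite. Fix numbers $y_z$ and positive integers $n_z$. Assume that the kernel is RBF, or Matérn with $\nu>p$.

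We claim that there are instances, with design sets $\eta X$, whose posterior law of $f/\sigma$ converges as $\eta\to0$ to the law of

$$x\mapsto\sum_{z\in\mathcal Z}l_z(x)\,(y_z-\bar\xi_z),\qquad \bar\xi_z\sim\mathcal N(0,1/n_z)\ \text{independent}.\tag{6}$$

The spectral density is positive and has finite moments of order $2p$. Hence
$$f(\eta x)=\sum_{|a|\le p}\eta^{|a|}c_ax^a+o(\eta^p)$$
in $L^2$, where $(c_a)$ is a nondegenerate Gaussian vector. Choose $\sigma=o(\eta^p)$ so that the remainder on $X$ is $o(\sigma)$.

Take $n_z$ initial observations at $\eta z$, all with value $\sigma y_z$. This amounts to conditioning $Y_z=f(\eta z)/\sigma+\bar\xi_z$ to equal $y_z$. Before conditioning,
$$f(\eta x)/\sigma-\sum_zl_z(x)Y_z\ \longrightarrow\ -\sum_zl_z(x)\bar\xi_z\qquad\text{in }L^2.$$

Multiply the coefficient of $x^a$ in $\sum_zl_zY_z$ by $\sigma\eta^{-|a|}$. These quantities form an invertible linear transform of $(Y_z)$. They converge in $L^2$ to $(c_a)$, and their observed values tend to 0. Since $(c_a)$ is nondegenerate and independent of $\bar\xi$, the Gaussian conditioning formula gives (6).

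### A.2 Prescribing the Posterior

**Lemma 5.** *Let $U$ be any Gaussian vector in $\mathbb R^n$. Each class contains a sequence of instances, all with the same number of design points, whose posterior law of $f/\sigma$ converges to that of $(U,b)$. Here $b$ is a deterministic vector with nonpositive entries.*

*Proof.* It suffices to treat a dense set of laws of $U$. Successive limits below are combined by a diagonal argument.

*Matérn.* Write $U=m+B\vartheta$ with $\vartheta\in\mathbb R^j$ standard Gaussian. Take $p=1$, $d=j+1$ and $\mathcal Z=\{0,e_0,e_1,\dots,e_j\}$. Set $y_{e_0}=-1$ and all other $y_z=0$. Use $k$ observations at each of $e_1,\dots,e_j$, and let the numbers of observations at $0$ and $e_0$ tend to infinity. Then (6) tends in law to
$$x\mapsto-x_0+k^{-1/2}\sum_{i=1}^j\vartheta_ix_i.$$
At the points $(-m_i,\sqrt k\,B_i)$, where $B_i$ is the $i$th row of $B$, this equals $U$. A small perturbation of $m$ makes all design points distinct. As $k\to\infty$, the values on $\mathcal Z$ tend to $0$ or $-1$.

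*RBF in the plane.* Let $U$ have mean $m$ and nonsingular covariance $\Sigma$. Take $p=2n$ and lines $\Lambda_1,\dots,\Lambda_{2n+2}$, no two parallel and no three concurrent. Identify each line with an affine function vanishing on it. The intersections $z_{ij}$ form an interpolation set for degree $2n$, with Lagrange polynomials
$$l_{ij}\propto\prod_{a\ne i,j}\Lambda_a.$$
For $i,j\le n$, put $x_i=z_{i,2n+2}$ and choose a point $w_j$ on $\Lambda_{n+j}$ and on no other line.

Slide each $z_{i,n+j}$, for $i,j\le n$, along $\Lambda_i$ by a small amount $t_{ij}$. Interpolation remains uniquely solvable. Let $l_i^t$ be the Lagrange polynomial of $x_i$ in the moved set, and define the $n\times n$ matrix
$$A(t)_{ji}=l_i^t(w_j).$$
Then $A(0)=0$. Differentiating the interpolation conditions at $t=0$ gives

$$\frac{\partial A_{j'i'}}{\partial t_{ij}}=-(\partial_il^0_{i'})(z_{i,n+j})\cdot l_{i,n+j}(w_{j'}),$$

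where $\partial_i$ is the derivative along $\Lambda_i$. By the product formula, the first factor is nonzero exactly when $i'=i$, and the second exactly when $j'=j$. The Jacobian is therefore invertible. By the inverse function theorem, for large integers $k$ there are $t_k\to0$ with $A(t_k)=(k\Sigma)^{-1/2}$.

Let $\mathcal Z$ be the moved set with the $x_i$ replaced by the $w_j$. It is an interpolation set because $A(t_k)$ is invertible.

Choose a polynomial $P$ of degree at most $2n$ with $P(x_i)=m_i$ that is negative at the $w_j$ and at all other original intersections. For instance, take any interpolant and subtract a large multiple of $\prod_i\|x-x_i\|^2$. Set $y_z=P(z)$. Use $k$ observations at each $w_j$, and let all other $n_z$ tend to infinity.

Then (6) tends to $P+\sum_i\zeta_il_i^{t_k}$, where $A(t_k)\zeta\sim\mathcal N(0,I/k)$. Thus $\zeta\sim\mathcal N(0,\Sigma)$, and the values at the $x_i$ have the law of $U$. As $k\to\infty$, the values on $\mathcal Z$ tend to negative constants. ∎

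### A.3 From Linear Models to Instances

We use one continuity fact. If $\Phi$ is Lipschitz, then

$$\int\Phi(\mu+\Sigma^{1/2}z)\,\mathcal N(dz)-\Phi(\mu)\tag{7}$$

is continuous in $L^1$ as a function of the random vector $\mu\in L^2$ and the covariance matrix $\Sigma$. We make three approximations in turn. Each involves finitely many pairs $(s,x)$, so $L^1$ convergence of each reward implies that the expected maximal error tends to 0.

*Making $\Psi$ polyhedral.* Subtracting an affine function from $\Psi$ changes neither (2) nor $\mathbb E\Psi(\vartheta)-\Psi(0)$. So assume $\Psi\ge0=\Psi(0)$. Let $\ell_0=0$, and let $\ell_1,\ell_2,\dots$ be supporting affine functions of $\Psi$ at a dense sequence of points. Then $\Psi_J=\max_{j\le J}\ell_j$ increases to $\Psi$. By dominated convergence, we may replace $\Psi$ by $\Psi_J$ for a large fixed $J$.

*Adding noise.* For small $\lambda>0$, consider unit-variance noisy observations of the Gaussian vector $U$ with coordinates

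$$U_j=\lambda\,\ell_j(\vartheta)\quad(0\le j\le J),\qquad U_e=\lambda^{-1}\langle v_e,\vartheta\rangle-\lambda^{-2}\quad(e\in E).$$

Identify the coordinates $j$ with the null action. For a sequence $s$, let the rows of $B$ be the linear parts of the sampled coordinates. Then
$$B^\top B=\lambda^{-2}\sum_{e\text{ in }s}v_ev_e^\top+O(\lambda^2).$$
So the posterior covariance $\Sigma_s=(I+B^\top B)^{-1}$ of $\vartheta$ tends to $I-P_s$ as $\lambda\to0$.

The posterior mean of $\vartheta$ is $(I-\Sigma_s)\vartheta+\Sigma_sB^\top\xi$. Its noise term has covariance $\Sigma_s-\Sigma_s^2\to0$, so the posterior mean tends to $P_s\vartheta$ in $L^2$. Its next increment has covariance $\Sigma_s-\Sigma_{sx}\to P_{sx}-P_s$.

Let $\mu$ be such a posterior mean, or $\vartheta$ itself. Evaluate the coordinates of $U/\lambda$ at $\mu$. Their maximum is at least $\Psi_J(\mu)$ and exceeds it by at most
$$\lambda^{-2}\sum_{e\in E}\big(\langle v_e,\mu\rangle-\lambda^{-1}\big)^+.$$
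This tends to 0 in $L^1$, because $\mu$ is centered Gaussian with covariance at most $I$. By (7), the KG rewards divided by $\lambda$ converge in $L^1$ to (2), and $\Delta/\lambda\to\mathbb E\Psi_J(\vartheta)$. Fix a small $\lambda$.

*Passing to the kernel.* Apply Lemma 5 to $U$. Since $U_0=0$, the appended constants affect no maximum, and observing them reveals nothing. They are further null actions, covered by the preceding argument with zero rows in $B$.

Couple the posteriors of $f/\sigma$ and their limit by writing each as its mean plus the square root of its covariance applied to one standard Gaussian vector. Use the same $\xi_k$ throughout. The noise variance is 1, so the conditioning formulas are continuous. All posterior means therefore converge in $L^2$, and all posterior covariances converge. By (7) with $\Phi=\max$, the rewards converge in $L^1$, and $\Delta$ converges as well. This proves Lemma 1, with unit $\sigma\lambda$. ∎
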